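# GLOBAL CONVERGENCE OF FFT OPTIMAL TRANSPORTATION WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FFT-OT method computes optimal transportation maps by replacing the linearized Monge-Ampère operator with its mean. Nothing in this iteration keeps the potential convex, and the existing convergence arguments stop when convexity is lost. We ask whether the iteration recovers. In dimension two, with the Lebesgue mean, it does. For every positive periodic $W^{2,2}$ density and every $W^{4,2}$ initial potential with positive Laplacian, the underlying nonlocal flow exists for all time, and the iteration converges linearly in $C^{2,\alpha}$ for all sufficiently short steps. The proof has three ingredients: first, a relative entropy of the Laplacian decays exponentially; second, the Dirichlet energy of the logarithm of the Laplacian stays bounded; and third, an energy of Schwarzian type excludes singularities. We also prove that global convergence fails in every dimension $d\ge3$, and that the density-weighted mean of the original algorithm can lose positive definiteness for every step length.

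## 1 INTRODUCTION

For the quadratic cost, an optimal transportation (OT) map is the gradient of a convex solution of a Monge-Ampère equation. Newton's method for this equation requires a variable coefficient elliptic solve at every step (Loeper & Rapetti, 2005). The volumetric FFT-OT method of Anonymous (n.d.) averages the coefficients, so that each step reduces to a division in the frequency domain.

Theorem 3 of that paper asserts linear convergence from the identity map for a suitable step length. Its proof applies the ellipticity bounds of exact solutions to the iterates. However, the iterates can become nonconvex no matter how short the steps are (Theorem 6 below). The linearization then amplifies some oscillations of arbitrarily high frequency. In the plane, the limit of short steps is a quadratic evolution equation containing a singular integral and no diffusion. Equations of this form can blow up in finite time (Constantin et al., 1985).

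We study the iteration in this nonconvex regime. The answer depends on the dimension and on the mean: (i) in the plane, the iteration with the Lebesgue mean converges from every initial potential with positive Laplacian, without any smallness assumption; (ii) in dimensions $d\ge3$ the corresponding statement is false; and (iii) the density-weighted mean can break down in every dimension $d\geq2$, even from the identity map.

The results have three limitations: (i) they concern the iteration before spatial discretization; (ii) the convergence theorem needs $W^{2,2}$ regularity on the torus, so a reflected density must have zero normal derivative on the sides of the square; and (iii) the counterexample for the Lebesgue mean starts from the solution of the linearized problem, and leaves the identity start in $d\ge3$ undecided.

The Lebesgue mean gives the Poisson iteration studied by Awanou (2015), Köhle et al. (2025) and Zhang & Zhang (2026). Those works allow more general domains, but they assume either an initial guess close to the solution or convexity of every error. Our theorem needs neither assumption. To our knowledge, it is the first global existence and convergence theorem for this flow with large data. Appendix A discusses related work, and Appendix B contains the proofs.

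## 2 OPTIMAL TRANSPORTATION THEORY

This section fixes the setting and states the question.

**Periodic Monge-Ampère Equation** Let $\mathbb T^d=\mathbb R^d/2\mathbb Z^d$. Unmarked integrals and the norms $\|\cdot\|_p$ use its normalized Lebesgue measure. A *density* is a continuous function $f>0$ with $\int f=1$. We write potentials as $\frac12|x|^2+u$, where $u$ is periodic with mean zero, and set
$$H[u]=I+D^2u,\qquad \rho[u]=\det H[u].$$

**Theorem 1** (Caffarelli, 1990; Cordero-Erausquin, 1999)**.** *For every density $f\in C^\alpha(\mathbb T^d)$, $0<\alpha<1$, there is a unique mean-zero $u_*\in C^{2,\alpha}(\mathbb T^d)$ with $H[u_*]>0$ and $\rho[u_*]=f$.*

A function is *mirror symmetric* if it is even in each variable. For such $f$, the map $x+\nabla u_*$ is the OT map from $f\,dx$ to $dx$ on $[0,1]^d$.

**Mean Linearized Operator** The linearization of $\rho$ is $w\mapsto\operatorname{Adj}H[u]:D^2w$, where $\operatorname{Adj}$ denotes the cofactor matrix. This matrix field is divergence free, and
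$$\int\rho[u]=1,\qquad\int\operatorname{Adj}H[u]=I.$$
With step length $1/\tau$ and $\rho_n=\rho[u_n]$, the method of Anonymous (n.d.) is
$$\bar H_n:D^2(u_{n+1}-u_n)=\frac{f-\rho_n}{\tau},\qquad \bar H_n=\int\rho_n\operatorname{Adj}H[u_n].\tag{1}$$
This is the normalization in its convergence proof. Its printed pseudocode amounts to $\tau=1$. If the weight $\rho_n$ is omitted, the mean is the identity, and we obtain
$$\Delta(u_{n+1}-u_n)=\frac{f-\rho_n}{\tau}.\tag{2}$$

**The FFT-OT Flow** Eqn. (2) is the explicit Euler scheme for
$$\Delta\dot u=f-\det(I+D^2u),\qquad u(0)=u_0.\tag{3}$$
We call $u_0$ *admissible* if $\operatorname{tr}H[u_0]>0$ everywhere. Examples are $u_0=0$, which gives the identity map, and the linearized solution $u_0=\Delta^{-1}(f-1)$.

**Problem 2.** *In which dimensions does the flow (3) exist for all time and converge to $u_*$, for every smooth density and every smooth admissible $u_0$?*

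## 3 COMPUTATIONAL ALGORITHM

### 3.1 GLOBAL CONVERGENCE IN THE PLANE

**Algorithm 1:** FFT-OT with the Lebesgue Mean

```
Input: density f, admissible u_0, parameter τ, tolerance ε
for n = 0, 1, 2, ... do
    ρ_n ← det(I + D²u_n);
    if ‖f − ρ_n‖_2 < ε then return u_n;
    Solve Δv_n = f − ρ_n in the frequency domain;
    u_{n+1} ← u_n + v_n/τ;
```

**Theorem 3 (main).** *Let $f\in W^{2,2}(\mathbb T^2)$ be a density and let $u_0\in W^{4,2}(\mathbb T^2)$ be admissible. Then Eqn. (3) has a unique solution $u\in C^1([0,\infty);W^{4,2})$.*

*Let $\lambda_*$ be the minimum over the torus of the least eigenvalue of $H[u_*]$. For all $0<\alpha<1$ and $0<\lambda<\lambda_*$, there are constants $C$ and $\tau_0$, depending on $f,u_0,\alpha,\lambda$, such that*
$$\|u(t)-u_*\|_{C^{2,\alpha}}\le Ce^{-\lambda t},\qquad\|u_n-u_*\|_{C^{2,\alpha}}\le Ce^{-\lambda n/\tau}\tag{4}$$
*for all $t\ge0$, $n\ge0$ and $\tau\ge\tau_0$, where $u_n$ is given by Eqn. (2).*

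### 3.2 THREE IDENTITIES FOR THE FLOW

Let $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$, and put
$$\sigma=1+\tfrac12\Delta u,\qquad z=2\partial^2u.$$
The eigenvalues of $H[u]$ are $\sigma\pm|z|$, and the flow becomes
$$2\dot\sigma=f-\sigma^2+|z|^2,\qquad\bar\partial z=\partial\sigma.\tag{5}$$
When $\sigma>0$, define
$$\mu=z/\sigma,\qquad\ell=\log\sigma,\qquad\psi=\sigma^{-1/2},\qquad a=\partial\ell,$$
$$X=\sqrt\sigma\,\bar\partial\mu,\qquad Z=\sqrt\sigma\,\partial\mu,\qquad K=\bar\partial a-\tfrac12|a|^2,\qquad\Theta=\partial a-\tfrac12a^2.$$
Here $K$ is real, and $\Theta$ has the form of a Schwarzian derivative. A star marks the same quantities for $u_*$.

**Lemma 4.** *Let $f\in W^{2,2}$ be a density, and let $u\in C^1([0,T);W^{4,2})$ solve Eqn. (3) with $\sigma>0$. Then*
$$-2\frac d{dt}\int\sigma_*\log\frac{\sigma_*}{\sigma}=\mathcal D:=\int\Big(\sigma\sigma_*|\mu-\mu_*|^2+f\frac{(\sigma-\sigma_*)^2}{\sigma\sigma_*}\Big),\tag{6}$$
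$$-\frac d{dt}\int|a|^2=\mathcal F[u]:=\int\Big(|Z|^2+f|\nabla\psi|^2-\tfrac14\psi^2\Delta f\Big),\tag{7}$$
$$\begin{aligned}\frac d{dt}\int K^2&+\int|\bar\partial X|^2+\int f\psi^2K^2\\&=\operatorname{Re}\int\Big(K\big(|Z|^2+\tfrac12|X|^2+R\big)+\Theta\bar ZX-\bar aX\,\overline{\bar\partial X}\Big),\end{aligned}\tag{8}$$
*where $R=\psi^2\big(\frac32f|a|^2-3\operatorname{Re}(\bar a\,\partial f)+\frac14\Delta f\big)$.*

Convexity means $|\mu|\le1$, and none of these identities requires it. In particular, the undifferentiated $\mu$ does not appear in Eqns. (7) and (8).

## 4 COUNTEREXAMPLES

We now show that Theorem 3 depends on both the dimension and the choice of mean.

### 4.1 THE VOLUMETRIC CASE

**Theorem 5.** *For every $d\ge3$ there is a smooth mirror symmetric density $f$ with the following properties. From the admissible guess $u_0=\Delta^{-1}(f-1)$, the flow (3) either blows up in $C^{2,\alpha}$ in finite time or fails to converge to $u_*$ in $C^2$. For every $\tau>0$, the iteration (2) from this guess either fails to converge to $u_*$ in $C^2$ or satisfies*
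$$\sup_n\|H[u_n]\|_\infty>\tau^{1/(d-1)},$$
*where matrices carry the operator norm.*

Thus both estimates in (4) fail. In dimension one the flow is linear and converges, so the answer to Problem 2 is exactly $d\le2$.

### 4.2 THE DENSITY-WEIGHTED MEAN

**Theorem 6.** *For every $d\ge2$ there is a smooth mirror symmetric density $f$ such that, for $u_0=0$ and every $\tau>0$:*

*(i) The iteration (1) reaches a first index $n$ at which $\bar H_n$ is not positive definite. For all $j<n$ we have $\|f-\rho_j\|_2\ge\frac12\|f-\rho_0\|_2$.*

*(ii) The iteration (2) produces a nonconvex potential.*

In (i), the next linear problem violates the hypothesis of the FFT solver in Anonymous (n.d.). We make no claim about continuing the iteration beyond that point. Part (ii) shows that Theorem 3 covers orbits which leave the convex potentials and later return.

## 5 CONCLUSION

With the Lebesgue mean and sufficiently short steps, planar FFT-OT recovers from the loss of convexity and converges linearly. Positivity of the Laplacian, together with three integral identities, takes the place of ellipticity. In higher dimensions a positive Laplacian is insufficient. The density-weighted mean can lose positive definiteness already in the plane.

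## REFERENCES

Anonymous. Volumetric optimal transportation by fast Fourier transform. Manuscript under double-blind review, n.d.

G. Awanou. Pseudo transient continuation and time marching methods for Monge-Ampère type equations. *Adv. Comput. Math.*, 41:907–935, 2015.

J.-D. Benamou, B. D. Froese, and A. M. Oberman. Two numerical methods for the elliptic Monge-Ampère equation. *ESAIM: M2AN*, 44:737–758, 2010.

L. A. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge-Ampère equation. *Ann. of Math.*, 131:135–150, 1990.

R. R. Coifman and C. Fefferman. Weighted norm inequalities for maximal functions and singular integrals. *Studia Math.*, 51:241–250, 1974.

P. Constantin, P. D. Lax, and A. Majda. A simple one-dimensional model for the three-dimensional vorticity equation. *Comm. Pure Appl. Math.*, 38:715–724, 1985.

D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris Sér. I*, 329:199–202, 1999.

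A. Douglis and L. Nirenberg. Interior estimates for elliptic systems of partial differential equations. *Comm. Pure Appl. Math.*, 8:503–538, 1955.

M. Jacobs and F. Léger. A fast approach to optimal transport: the back-and-forth method. *Numer. Math.*, 146:513–544, 2020.

J. Kitagawa. A parabolic flow toward solutions of the optimal transportation problem on domains with boundary. *J. Reine Angew. Math.*, 672:127–160, 2012.

R. N. Köhle, K. T. W. Menting, K. Mitra, and J. H. M. ten Thije Boonkkamp. Robust and fast iterative method for the elliptic Monge-Ampère equation. arXiv:2509.00794, 2025.

O. A. Ladyzhenskaya. *The Mathematical Theory of Viscous Incompressible Flow*. Gordon and Breach, 1969.

N. Lei and X. Gu. FFT-OT: A fast algorithm for optimal transportation. In *ICCV*, 2021.

G. Loeper and F. Rapetti. Numerical solution of the Monge-Ampère equation by a Newton's algorithm. *C. R. Math. Acad. Sci. Paris*, 340:319–324, 2005.

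N. S. Trudinger. On imbeddings into Orlicz spaces and some applications. *J. Math. Mech.*, 17:473–483, 1967.

H. Zhang and Y. Zhang. Flux-matched Poisson iteration for generated Jacobian equations: local convergence and spectral Galerkin approximation. arXiv:2611.06153, 2026.

## A RELATED WORK

Three families of methods are close to ours.

The first family maintains convexity. The damped Newton method of Loeper & Rapetti (2005) and the parabolic flow of Kitagawa (2012) use variable coefficient operators. Jacobs & Léger (2020) use Poisson solves and restore convexity by $c$-transforms.

The second family solves the planar equation algebraically for the Laplacian and iterates the resulting formula (Benamou et al., 2010; Lei & Gu, 2021). A square root selects the branch at each step, so this iteration differs from Eqn. (2).

The third family preconditions the residual by the Laplacian. Awanou (2015) formulates the Dirichlet versions of Eqns. (2) and (3), proves local convergence for finite elements, and remarks on the positivity of the Laplacian. Köhle et al. (2025) prove linear convergence when all errors $u_n-u_*$ are convex, and observe numerical convergence from saddle-shaped guesses. Zhang & Zhang (2026) prove local convergence in $C^{2,\alpha}$ under transport boundary conditions.

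The local spectral argument in Appendix B.3 follows Zhang & Zhang (2026). The use of $L^4$ interpolation in Appendix B.2 is modeled on the planar Navier–Stokes theory (Ladyzhenskaya, 1969). Our contributions are Lemma 4, the global estimates derived from it, and the counterexamples.

## B APPENDIX THEORY

### B.1 PROOF OF THE THREE IDENTITIES

In the plane, $W^{2,2}$ is an algebra, its elements multiply $W^{1,2}$ into itself, and $W^{1,2}\subset L^p$ for every finite $p$. Hence $\ell,\mu,\psi$ are $C^1$ in time with values in $W^{2,2}$. Also $a,X,Z\in W^{1,2}$, and $K$ is $C^1$ with values in $L^2$. This regularity justifies the calculations below. We use
$$\int\bar\partial F\,\partial g=\int\partial F\,\bar\partial g\qquad(F,g\in W^{1,2}),\tag{9}$$
which follows from Fourier series.

**Relative Entropy** By Eqn. (5), the left side of Eqn. (6) equals
$$\int\Big(f\frac{\sigma_*}{\sigma}+\sigma\sigma_*(|\mu|^2-1)\Big).$$
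Since $\sigma_*^2(1-|\mu_*|^2)=f$,
$$\sigma\sigma_*(|\mu|^2-1)=\sigma\sigma_*|\mu-\mu_*|^2+f\frac\sigma{\sigma_*}-2\big(\sigma\sigma_*-\operatorname{Re}z\bar z_*\big).$$
Parseval's identity gives $\int(\sigma\sigma_*-\operatorname{Re}z\bar z_*)=1=\int f$. This proves Eqn. (6).

**Dirichlet Energy** Write $\nu=\bar\partial\mu$, $\omega=\partial\mu$ and $h=f\psi^2$. The constraint in Eqn. (5) gives
$$\nu=a-\mu\bar a,\qquad\partial\bar z=\sigma\bar a.\tag{10}$$
Differentiating $2\dot\ell=\bar z\mu-\sigma+h$, we get
$$2\dot a=\sigma(\bar\mu\omega-\nu)+\partial h,\qquad\partial h=\psi^2(\partial f-fa).\tag{11}$$
Eqn. (9) with $F=\bar z$ and $g=\mu$ reads
$$\int\sigma(\bar a\bar\mu+\bar\omega)\omega=\int\sigma\bar a\nu.$$
Therefore $\int\sigma\bar a(\bar\mu\omega-\nu)=-\int|Z|^2$. Moreover, $\psi^2\bar a=-\bar\partial(\psi^2)$ and $\psi|a|=|\nabla\psi|$, so
$$\int\bar a\,\partial h=\int\big(\tfrac14\psi^2\Delta f-f|\nabla\psi|^2\big).$$
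Multiplying Eqn. (11) by $\bar a$, integrating and taking real parts proves Eqn. (7).

**Schwarzian Energy** The definition of $K$ gives $2\dot K=\operatorname{Re}(\bar\partial-\bar a)(2\dot a)$. Since $(\bar\partial-\bar a)(\sigma g)=\sigma\bar\partial g$, Eqn. (11) yields
$$2\dot K=|Z|^2+\sigma\operatorname{Re}(\bar\mu\,\partial\nu-\bar\partial\nu)-f\psi^2K+R.\tag{12}$$
The last two terms are the expansion of $\psi^2\operatorname{Re}(\bar\partial-2\bar a)(\partial f-fa)$.

Set $P=K-\mu\bar\Theta$. Applying $\bar\partial$ to the first relation in Eqn. (10), we find
$$\bar\partial\nu=P-\tfrac12\bar a\nu,\qquad\bar\partial X=\sqrt\sigma\,P.\tag{13}$$
Now apply Eqn. (9) with $F=-2\partial\psi$ and $g=\sigma^{3/2}\bar\mu\nu$. Since $\bar\partial F=\psi K$ and $\partial F=\psi\Theta$,
$$\int\sigma K\big(\tfrac32a\bar\mu\nu+|\nu|^2+\bar\mu\,\partial\nu\big)=\int\sigma\Theta\big(\tfrac32\bar a\bar\mu\nu+\bar\omega\nu+\bar\mu\,\bar\partial\nu\big).$$
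Substitute $a\bar\mu=\bar a-\bar\nu$ and rearrange:
$$\int\sigma K(\bar\mu\,\partial\nu-\bar\partial\nu)=\int\sigma\Big(-\bar P\big(\bar\partial\nu+\tfrac32\bar a\nu\big)+\tfrac12K|\nu|^2+\Theta\bar\omega\nu\Big).$$
By Eqn. (13), the right side is
$$\int\Big(-|\bar\partial X|^2-\bar aX\,\overline{\bar\partial X}+\tfrac12K|X|^2+\Theta\bar ZX\Big).$$
Multiplying Eqn. (12) by $K$ and integrating proves Eqn. (8). □

### B.2 GLOBAL EXISTENCE OF THE FLOW

Assume the hypotheses of Theorem 3. We first note that $u_*\in W^{4,2}$. Indeed, $f\in C^\alpha\cap W^{1,4}$, so Theorem 1, difference quotients and linear $L^p$ estimates give $u_*\in W^{3,4}$. The twice differentiated equation then has its right side in $L^2$.

The vector field
$$N(u)=\Delta^{-1}(f-\rho[u])$$
is a continuous polynomial on the mean-zero subspace of $W^{4,2}$. Thus Eqn. (3) has a unique maximal solution on an interval $[0,T)$. If $T$ is finite, the $W^{4,2}$ norm of the solution is unbounded. The constants $c,C>0$ below depend on $f$ and $u_0$, but not on $t$ or $T$.

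**Step 1: Positivity and entropy decay.** At each point, $2\dot\sigma\ge\min f-\sigma^2$. Hence
$$\sigma\ge\min\Big\{\min\sigma(0),\sqrt{\min f}\Big\}>0.\tag{14}$$
So $\psi\le C$, and Lemma 4 applies.

Let $\mathcal S=\int\sigma_*\log(\sigma_*/\sigma)$. Because $\int\sigma=\int\sigma_*=1$, we have $\mathcal S=\int\sigma_*(e^\eta-1-\eta)$ with $\eta=\ell-\ell_*\ge-C$. This identity and $\log x\le x-1$ give
$$c\|\ell-\ell_*\|_2^2\le\mathcal S\le\int\frac{(\sigma-\sigma_*)^2}{\sigma}\le C\mathcal D.$$
By Eqn. (6), $\mathcal S(t)\le Ce^{-ct}$ and $\int_t^T\mathcal D\le Ce^{-ct}$. Using Cauchy–Schwarz on unit time intervals, we obtain
$$\|\ell-\ell_*\|_2\le Ce^{-ct},\qquad\int_0^T\sqrt{\mathcal D}\,dt\le C.\tag{15}$$
Eqn. (14) and the definition of $\mathcal D$ also give
$$\|\mu-\mu_*\|_2+\|\psi^2-\psi_*^2\|_2+\|\psi-\psi_*\|_2\le C\sqrt{\mathcal D}.\tag{16}$$

**Step 2: A uniform energy bound.** Since $u_*$ is stationary, Eqn. (7) gives $\mathcal F[u_*]=0$. Put $V=\sigma_*\partial\mu_*\in W^{1,2}$ and
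$$G(t)=\|Z-\psi V\|_2^2+\int f|\nabla(\psi-\psi_*)|^2.$$
Expanding the squares in $\mathcal F[u]-\mathcal F[u_*]$ gives
$$\begin{aligned}\mathcal F[u]=G&+2\operatorname{Re}\int\bar V\partial(\mu-\mu_*)+2\int f\nabla\psi_*\cdot\nabla(\psi-\psi_*)\\&-\int\big(|V|^2+\tfrac14\Delta f\big)(\psi^2-\psi_*^2).\end{aligned}$$
The fixed functions $\partial\bar V$, $\operatorname{div}(f\nabla\psi_*)$, $|V|^2$ and $\Delta f$ belong to $L^2$. Integration by parts and Eqn. (16) therefore give $\mathcal F[u]\ge G-C\sqrt{\mathcal D}$. From Eqns. (7) and (15),
$$\sup_{t<T}\|\nabla\ell\|_2\le C,\qquad\int_0^TG\,dt\le C.\tag{17}$$

**Step 3: Weighted inequalities.** We use two classical results. Write $g_Q$ for the average of $g$ over a square $Q$.

- If $\|\nabla g\|_{L^2(Q)}\le M$, then the average of $\exp(c_0|g-g_Q|^2/M^2)$ over $Q$ is at most $C_0$, with absolute constants $c_0,C_0>0$ (Trudinger, 1967).
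- If a weight satisfies $w_Q(w^{-1})_Q\le M$ for all squares, then the operators $\partial_j\partial_k\Delta^{-1}$ are bounded on $L^p(w)$ for $2\le p<\infty$, with bounds depending only on $M$ and $p$ (Coifman & Fefferman, 1974).

The second result passes to the torus by cutting off periodic functions on large squares. On the torus we let these operators annihilate constants.

By Eqn. (17) and the first result, the weights $\sigma$ and $\sigma^2$ satisfy the hypothesis of the second, uniformly in time. Squares larger than a period are handled by periodicity. Thus, for each fixed linear combination $\mathcal T$ of the operators $\partial_j\partial_k\Delta^{-1}$,
$$\|\psi^{-1}\mathcal T(\psi g)\|_p\le C\|g\|_p,\qquad p=2,4.\tag{18}$$
The functions $\psi X=\bar\partial\mu$ and $\psi Z=\partial\mu$ are images of each other under such operators. Also $\Delta\psi=-2\psi K$. With $Y=\int K^2$, it follows that
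$$\|Z\|_4\le C\|X\|_4,\qquad\|\Theta\|_2+\|\psi^{-1}D^2\psi\|_2\le C\sqrt Y.$$
Furthermore, integration by parts gives
$$\int|a|^4=-\frac13\int|\nabla\psi|^2\,\nabla\psi\cdot\nabla(\psi^{-3})\le C\int|a|^2\,\psi^{-1}|D^2\psi|.$$
Hence $\|a\|_4^2\le C\sqrt Y$. Finally, $\|R\|_2\le C(1+\|\nabla\psi\|_4^2)$.

Insert these bounds in Eqn. (8), estimating its last term by $\frac12\|\bar\partial X\|_2^2+\frac12\|a\|_4^2\|X\|_4^2$. Since $\|\nabla X\|_2=2\|\bar\partial X\|_2$ and $\|D^2\psi\|_2=2\|\psi K\|_2$, we obtain
$$\dot Y+cW^2\le C\sqrt Y\big(1+\|X\|_4^2+\|\nabla\psi\|_4^2\big),\tag{19}$$
where $W=\|\nabla X\|_2+\|D^2\psi\|_2$.

**Step 4: Closing the estimate.** Each of $g=X$ and $g=\nabla\psi$ has a decomposition
$$g=g_1+g_2,\qquad\|g_1\|_4\le C,\qquad\|g_2\|_2\le C\sqrt G.$$
For $\nabla\psi$, take $g_1=\nabla\psi_*$. For $X$, apply Eqn. (18) to the two terms of $Z=\psi V+(Z-\psi V)$.

The embedding $W^{1,1}\subset L^2$, applied to $|g|^3$, gives
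$$\|g\|_6^3\le C\|g\|_4^2\big(\|g\|_4+\|\nabla g\|_2\big).$$
Combining this with $\|g\|_4^4\le\|g\|_4^3\|g_1\|_4+\|g\|_6^3\|g_2\|_2$, we get
$$\|g\|_4^2\le C\big(1+G+\sqrt G\,\|\nabla g\|_2\big).$$
Substitute this in Eqn. (19) and absorb the term containing $W$:
$$\dot Y\le CGY+C(1+G)\sqrt Y.$$
Thus $y=\sqrt{1+Y}$ satisfies $\dot y\le CGy+C$. By Eqn. (17) and Gronwall's inequality, $y\le C(1+t)$. Since $\Delta\ell=4K+2|a|^2$, this gives
$$\|\ell(t)\|_{W^{2,2}}\le C(1+t).\tag{20}$$
Consequently $\sigma=e^\ell$ is bounded in $W^{2,2}$ on finite time intervals, and $T=\infty$.

Interpolating between Eqns. (15) and (20) shows that $\ell\to\ell_*$ in $W^{1+\alpha,2}\subset C^\alpha$. Hence $\sigma\to\sigma_*$ in $C^\alpha$, and
$$u(t)\to u_*\quad\text{in }C^{2,\alpha}.\tag{21}$$

### B.3 CONVERGENCE RATE

*Proof of Theorem 3.* It remains to prove the estimates (4). We work in the mean-zero subspace of $C^{2,\alpha}$. Let $B=\operatorname{Adj}H[u_*]$. In the plane, $B$ has the same eigenvalues as $H[u_*]$, and they lie in an interval $[\lambda_*,\Lambda_*]$. We have
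$$N(u_*+w)=-Aw+O(\|w\|^2),\qquad Aw=\Delta^{-1}(B:D^2w).$$

Let $\zeta\in\mathbb C\setminus[\lambda_*,\Lambda_*]$. Choose $\theta$ so that $e^{i\theta}(B-\zeta I)$ has uniformly positive definite real part. The operators
$$\big((1-r)I+re^{i\theta}(B-\zeta I)\big):D^2,\qquad0\le r\le1,$$
are strongly elliptic. They therefore satisfy the Schauder estimate, which bounds $\|w\|_{C^{2,\alpha}}$ by a constant times the sum of $\|w\|_\infty$ and the $C^\alpha$ norm of the image (Douglis & Nirenberg, 1955). Their coefficients are divergence free, so testing with $\bar w$ shows that they are injective. By the method of continuity, they map onto the mean-zero $C^\alpha$ functions. Hence the spectrum of $A$ lies in $[\lambda_*,\Lambda_*]$.

Fix $\lambda<\lambda'<\lambda_*$. Then
$$|w|_*=\sup_{t\ge0}e^{\lambda't}\|e^{-tA}w\|$$
is an equivalent norm. For $0<s\le1$,
$$|w+sN(u_*+w)|_*\le\big(e^{-\lambda's}+Cs^2+Cs|w|_*\big)|w|_*.$$
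So there are $\delta,s_0>0$ such that the factor on the right is at most $e^{-\lambda s}$ whenever $|w|_*\le\delta$ and $s\le s_0$.

By Eqn. (21), there is $t_0$ with $|u(t)-u_*|_*\le\delta/2$ for $t\ge t_0$. Since $N$ is Lipschitz on bounded sets, the Euler scheme satisfies $\|u_n-u(n/\tau)\|\le C/\tau$ for $n/\tau\le t_0+1$ and all large $\tau$. The iterates thus stay uniformly bounded until $n=\lceil\tau t_0\rceil$, when they lie in the ball of radius $\delta$ about $u_*$. From then on the error contracts by $e^{-\lambda/\tau}$ at each step. This proves the second estimate in (4). The first follows by letting $\tau\to\infty$ with $n/\tau\to t$. □

### B.4 FAILURE IN HIGHER DIMENSIONS

Define the Monge-Ampère energy
$$\mathcal E_f(u)=\int_0^1\!\!\int(f-\rho[su])\,u\,dx\,ds.$$
It is unchanged by adding a constant to $u$. Since the linearization of $\rho$ is symmetric,
$$\mathcal E_f'(u)w=\int(f-\rho[u])w,\qquad\mathcal E_f''(u)[w,w]=\int\operatorname{Adj}H[u]\,\nabla w\cdot\nabla w.\tag{22}$$

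**Lemma 7.** *For $d\ge3$, the energy $\mathcal E_1$ is unbounded below on smooth mirror symmetric functions with $\Delta u>-1$.*

*Proof.* It suffices to treat $d=3$ and then add variables on which nothing depends. We construct functions supported inside $[0,1]^3$ and reflect them, using coordinates centered at the center of the cube.

Let $p=x_1^2+x_2^2-2x_3^2$. Let $\xi$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Since $p$ is harmonic, the function $v=\xi(L^{-1}\log|x|)\,p$ satisfies $|\Delta v|\le C/L$. Fix $L$ large enough that $|\Delta v|\le\frac12$. Near the origin, $H[v]$ equals $B=\operatorname{diag}(3,3,-3)$.

Let $r=(x_1^2+x_2^2)^{1/2}$ and $r_\varepsilon=(r^2+\varepsilon^2)^{1/2}$. Put
$$w=\sqrt\varepsilon\,\chi(x_3)\varphi(r),\qquad\varphi(r)=\chi(r)\log r_\varepsilon.$$
Here $\chi\ge0$ is a fixed smooth cutoff, equal to $1$ near zero, with support so small that $H[v]=B$ on the support of $w$. Write $\Lambda=|\log\varepsilon|$, and let $\nabla',D',\Delta'$ act in $(x_1,x_2)$. For small $\varepsilon$,
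$$|w|+|w_3|+|w_{33}|\le C\sqrt\varepsilon\,\Lambda,\qquad|\nabla'w|+|\nabla'w_3|\le\frac{C\sqrt\varepsilon}{r_\varepsilon},\qquad|D'^2w|\le\frac{C\sqrt\varepsilon}{r_\varepsilon^2}.$$
Since $\Delta'\log r_\varepsilon\ge0$, we have $\Delta w\ge-C\sqrt\varepsilon\Lambda$. Hence $\Delta(v+w)>-1$ for small $\varepsilon$.

Expand $\mathcal E_1(v+w)$ in powers of $w$. The linear and quadratic terms tend to zero. The quartic term $-\frac14\int w\det D^2w$ is $O(\Lambda^2)$. The cubic term is
$$-\frac13\int w\,B:\operatorname{Adj}D^2w=\int w\det D'^2w-\int w\big(w_{33}\Delta'w-|\nabla'w_3|^2\big).$$
The last integral is $O(\varepsilon^{3/2}\Lambda^3)$. The first integral on the right equals
$$2\pi\varepsilon^{3/2}\int_{\mathbb R}\chi^3\int_0^\infty\varphi\varphi'\varphi''\,dr=-\pi\varepsilon^{3/2}\int_{\mathbb R}\chi^3\int_0^\infty(\varphi')^3\,dr\le-c\,\varepsilon^{-1/2}.$$
Therefore $\mathcal E_1(v+w)\to-\infty$. □

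*Proof of Theorem 5.* For every smooth density, $H[su_*]>0$ for $0\le s\le1$. So Eqn. (22) gives $\mathcal E_1(u_*)\ge0$. Periodicity and $D^2u_*\ge-I$ bound $\|u_*\|_\infty$ by a dimensional constant. Hence $\mathcal E_f(u_*)\ge-C_d$, independently of $f$.

By Lemma 7, choose a mean-zero $u_0$ with $\Delta u_0>-1$ and $\mathcal E_1(u_0)<-C_d$. Set $f=1+\Delta u_0$. Then
$$\mathcal E_f(u_0)=\mathcal E_1(u_0)-\|\nabla u_0\|_2^2<\mathcal E_f(u_*).$$
Along the flow, $\frac d{dt}\mathcal E_f=-\|\nabla\dot u\|_2^2\le0$. Since $\mathcal E_f$ is continuous on $C^2$, the flow cannot converge to $u_*$.

If $\sup_n\|H[u_n]\|_\infty^{d-1}\le\tau$, then Eqn. (22) and Taylor's formula give
$$\mathcal E_f(u_{n+1})\le\mathcal E_f(u_n)-\frac\tau2\|\nabla(u_{n+1}-u_n)\|_2^2.$$
In that case the iteration cannot converge to $u_*$ either. □

### B.5 BREAKDOWN OF THE WEIGHTED MEAN

**Lemma 8.** *There is a nonnegative $\Gamma\in C_c^\infty(\mathbb R^2)$, invariant under the eight symmetries of the square, whose logarithmic potential $v$, with $\Delta v=\Gamma$, satisfies $\int_{\mathbb R^2}\Gamma\det D^2v<0$.*

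*Proof.* Let $\Gamma_0$ be smooth and radial, positive in the open unit disk and zero outside it. Its potential satisfies $\partial_{11}v_0(1,0)<0$. Choose a closed disk $U\subset\{0<x_2<x_1\}$ on which $\Gamma_0>0$ and $\partial_{11}v_0<0$. Choose a nonzero smooth $\chi$ supported in $U$, with $0\le\chi\le\Gamma_0/2$.

Let $\beta$ be smooth and $1$-periodic with $\beta''\ge-1$. The number $b=\int_0^1(\beta'')^2$ can be made arbitrarily large. Define $v$ by adding to $v_0$ the eight symmetric copies of $k^{-2}\chi(x)\beta(kx_2)$, and set $\Gamma=\Delta v$. On $U$,
$$D^2v=D^2v_0+\chi\,\beta''(kx_2)\,e_2\otimes e_2+O(1/k).$$
Thus $\Gamma\ge0$ for large $k$. Averaging the oscillation gives
$$\int_{\mathbb R^2}\Gamma\det D^2v\longrightarrow\int_{\mathbb R^2}\Gamma_0\det D^2v_0+8b\int_U\chi^2\,\partial_{11}v_0.$$
Take $b$ large and then $k$ large. □

*Proof of Theorem 6.* First let $d=2$. Normalize $\int_{\mathbb R^2}\Gamma=2$. For small $\varepsilon$, define on the torus
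$$\gamma=\Gamma(x/\varepsilon)-\tfrac12\varepsilon^2,\qquad f=1+\varepsilon^{-2}\gamma\ge\tfrac12.$$
The constants $c,C$ below are independent of $\varepsilon$ and $\tau$.

We use the norm
$$|q|_\varepsilon=\sum_k|\hat q(k)|+\varepsilon^{-1}\|q\|_2.$$
It is submultiplicative, the operators $\partial_j\partial_k\Delta^{-1}$ do not increase it, and $|\gamma|_\varepsilon\le C$. The cubic form
$$J(q)=\varepsilon^{-2}\int q\det D^2\Delta^{-1}q$$
comes from a trilinear form that is uniformly bounded in this norm.

Near zero, the periodic Green function differs from the logarithmic kernel by a smooth function. Hence $D^2\Delta^{-1}\gamma=(D^2v)(x/\varepsilon)+O(\varepsilon^2)$ on the support of $\Gamma(x/\varepsilon)$. Since $\det D^2\Delta^{-1}\gamma$ has mean zero, Lemma 8 gives $J(\gamma)\le-c$ for small $\varepsilon$.

Put $q_n=\Delta u_n$, so that $\rho_n=1+q_n+\det D^2u_n$. The iterates keep the symmetries of the square. Therefore $\bar H_n=c_nI$, where
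$$c_n=\int\big(1+\tfrac12q_n\big)\rho_n=1+\tfrac12\|q_n\|_2^2+\tfrac12\varepsilon^2J(q_n).\tag{23}$$
While $c_n>0$, Eqn. (1) reads
$$q_{n+1}=q_n+s_n\big(\gamma-\varepsilon^2(\rho_n-1)\big),\qquad s_n=\frac1{\varepsilon^2\tau c_n}.$$
Let $t_n=\sum_{j<n}s_j$ and $T=\varepsilon^{-3/4}$. If $c_j>0$ and $t_j\le T$ for all $j<n$, then
$$|q_n-t_n\gamma|_\varepsilon\le\varepsilon^{1/4}t_n.\tag{24}$$
Indeed, by induction $|q_j|_\varepsilon\le CT$ for $j<n$, and so
$$\varepsilon^2|\rho_j-1|_\varepsilon\le C\varepsilon^2T^2\le\varepsilon^{1/4}.$$
Summing with the positive weights $s_j$ proves Eqn. (24). This argument needs no bound on the last step.

For fixed $\varepsilon$ and $\tau$, the numbers $c_j$ are bounded above during this phase, so the steps $s_j$ are bounded below. Hence there is a first $n$ with $c_n\le0$ or $t_n>T$. In the second case, Eqns. (23) and (24) give
$$c_n\le1+C\varepsilon^2t_n^2-c\,\varepsilon^2t_n^3<0$$
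for small $\varepsilon$, because $\varepsilon^2T^3=\varepsilon^{-1/4}$. In both cases $\bar H_n$ is not positive definite. For $j<n$ we have $\|\rho_j-1\|_2\le C\varepsilon^{-1/2}$, whereas $\|f-1\|_2\ge c\,\varepsilon^{-1}$. This proves (i), with $\varepsilon$ chosen independently of $\tau$.

For the iteration (2), the same induction applies with $s_n=1/(\varepsilon^2\tau)$ and no condition on $c_j$. The integral (23) is negative at the first $n$ with $t_n>T$. This is impossible for a convex potential, which proves (ii).

For $d>2$, let $f$ be independent of $x_3,\dots,x_d$. Then $\bar H_n$ is diagonal, with entries $c_n,c_n,\int\rho_n^2,\dots,\int\rho_n^2$. Both iterations coincide with the planar ones up to the indices found above. □
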